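\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{ass}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\att}{\operatorname{ATT}}
\newcommand{\cS}{\mathcal{S}}

\title{Treatment effects under unrestricted selection:\\ identification from rank invariance\\ and a stable, complete copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences is valid for all selection mechanisms only if untreated outcomes are constant over time up to common shifts. We show that treatment effects can nevertheless be identified when selection is unrestricted and outcomes have time-varying shocks. We consider a binary treatment, a continuous outcome, and a panel with two pre-treatment periods. We assume that treatment preserves ranks and that the population copula of consecutive untreated outcomes is stable over time and boundedly complete. None of these assumptions involves the treatment indicator. Under them, each unit's untreated rank is identified whatever the units select on, including future shocks and gains. The average effect on the treated is identified if and only if no interval of ranks is treated with probability one. For a given copula, the share treated below each rank can be estimated consistently, uniformly over all selection mechanisms. For a Gaussian copula and under strong overlap, the minimax rate for the counterfactual distribution is $(\log n)^{-1/2}$. Identification can fail without rank invariance, without completeness, or with three treatment arms.

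\medskip
\noindent\textbf{Keywords:} causal inference, copula stability, difference-in-differences, rank invariance, selection mechanism

\medskip
\noindent\textbf{JEL Codes:} C14, C21, C23
\end{abstract}

\section{Introduction}

This paper asks whether panel data can identify a treatment effect when nothing is known about how units select into treatment. Ghanem, Sant'Anna, and W\"uthrich (2022; henceforth GSW) settle this question for difference-in-differences (DiD). They show that parallel trends holds for all selection mechanisms based on an information set exactly when that information does not predict the untreated trend. If the information set is unrestricted, the untreated trend must be the same for every unit. A user of DiD must therefore take a stand on what the units knew when they chose, and this is often the least known part of the design.

We show that this requirement can be removed, at the price of a restriction on treatment effects that is familiar from quantile models. Consider a binary treatment, a continuous outcome, and two pre-treatment periods. We make three assumptions. Treatment preserves ranks. The copula of consecutive untreated outcomes in the whole population is stable over time. And this copula, which is observed before treatment, is boundedly complete. All three concern the potential outcomes alone. They allow for fixed effects, mean-reverting shocks, unknown nonlinear time effects, and treatment effects that vary with the rank.

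Our main result, Theorem \ref{thm:main}, states that under these assumptions the post-period untreated rank of every unit is identified for \emph{every} selection mechanism. Units may select on fixed effects, past shocks, future shocks, and gains at the same time, by rules that differ across units. There is no instrument, and no relevance, monotonicity, or genericity condition on selection. The average treatment effect on the treated (ATT) is then identified if and only if there are control units in every interval of ranks. Whether this support condition holds is itself identified.

The idea is as follows. Under rank invariance, the data reveal how the treated units would have ranked among themselves without treatment. They also reveal how the controls rank among themselves. What is missing is the way the two ordered lists interleave, as in a shuffle of two packs of cards. The correct shuffle reproduces the rank mobility observed before treatment. We prove that no other shuffle does. The equation to be solved is nonlinear and depends on the unknown selection mechanism, so completeness cannot be applied to it directly. Given two solutions, we construct two staircase paths between them along which all terms involving selection cancel. What remains is a linear equation in the population copula alone.

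The argument is quantitative, and its constant does not depend on selection (Theorem \ref{thm:stability}). It gives an estimator of the interleaving that, for a given copula, is consistent uniformly over all selection mechanisms. It also gives finite-sample confidence sets and a bound on the effect of violations of rank invariance and copula stability. Uniformity can be costly: for a Gaussian copula and under strong overlap, the minimax rate for the counterfactual distribution is $(\log n)^{-1/2}$. At a fixed mechanism satisfying strong overlap and a local derivative condition, the same estimator is pointwise $\sqrt n$-consistent.

We also show that the main result fails if rank invariance or completeness is dropped, or if there are three treatment arms. Finally, we consider a single pre-treatment period, with a constant effect and an untreated distribution that is stable up to a shift. There we give a necessary and sufficient condition for identification under all selection mechanisms. It holds whenever the characteristic function of the outcome has no zeros.

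\subsection{Related literature}

This paper relates to three strands of the literature. The first studies selection in panel designs, from Ashenfelter and Card (1985) to Marx, Tamer, and Tang (2024) and GSW. We take from GSW the criterion of validity for all mechanisms in a class. The leading alternatives to DiD also restrict selection. Changes-in-changes (Athey and Imbens, 2006) requires the distribution of the unobservable to be stable within each group. Ghanem, K\'edagni, and Mourifi\'e (2023) require stable dependence between the untreated outcome and the group indicator. Callaway and Li (2019) and Callaway (2021) use stability of a copula over time, as we do, but impose it within the treated group and rely on further assumptions for the counterfactual marginal. Ishimaru (2026) allows selection on multidimensional heterogeneity and on one reference-period outcome, and excludes selection on the other shocks. These methods do not need rank invariance for the ATT, so our result is not nested with theirs.

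The second strand studies endogenous treatments under rank invariance. Our equation \eqref{eq:main} is the moment condition of Chernozhukov and Hansen (2005), with the lagged rank in place of the instrument and the pre-treatment copula in place of independence. Identification in that literature rests on relevance or monotonicity conditions involving the treatment indicator (see also Vuong and Xu, 2017; Bruneel-Zupanc and Beyhum, 2024). Such conditions restrict selection. Our contribution is to show that, for a binary treatment, they are unnecessary when the copula is known and complete. Using pre-reform periods to measure mean reversion is an established idea in applied work; see Jakobsen and S{\o}gaard (2022).

The third strand leaves selection unrestricted and obtains bounds, following Manski (1989). The closest recent paper is Okubo (2026), who characterizes the identified set for a monotone reporting map under unrestricted attrition. The set is defined by a domination inequality for the one observed group, and for location shifts it can collapse to a point, for instance through thin tails. We observe both groups and use an equality. No tail condition is needed.

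Our staircases are a version of the ``bolts of lightning'' used in approximation by sums of univariate functions (Diliberto and Straus, 1951; Marshall and O'Farrell, 1979). Related iterations appear in Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015), in models with a valid instrument and a monotone first stage.

\subsection{Notation}

We write $\|\cdot\|$ for the supremum norm, $|S|$ for the Lebesgue measure of a set $S$, and $\overset{d}{=}$ for equality in distribution. The standard normal density and distribution function are $\phi$ and $\Phi$. Statements about means and variances presume that these exist.

\section{Setup, assumptions, and examples}\label{sec:setup}

There are three periods, $t=0,1,2$, and units $i$ are i.i.d. The treatment group ($G_i=1$) is treated in period $2$ only, and the control group ($G_i=0$) is never treated. Let $p=P(G_i=1)\in(0,1)$. We observe $G_i$, the outcomes $Y_{it}=Y_{it}(0)$ for $t=0,1$, and $Y_{i2}=Y_{i2}(G_i)$. The main parameter is $\att=E[Y_{i2}(1)-Y_{i2}(0)\mid G_i=1]$.

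Let $F_t$ be the population distribution function of $Y_{it}(0)$. Except in Section \ref{sec:constant}, we assume that $F_t$ is continuous. The untreated rank $U_{it}=F_t(Y_{it}(0))$ is then uniform on $[0,1]$, and $Y_{it}(0)=F_t^{-1}(U_{it})$ a.s., where the quantile function $F_t^{-1}$ is strictly increasing. The ranks $U_{i0}$ and $U_{i1}$ are identified, and so is the copula
\[
C(x,u)=P(U_{i0}\le x,\ U_{i1}\le u).
\]

\begin{ass}{RI}\label{ass:RI}
$Y_{i2}(1)=q(U_{i2})$ a.s.\ for an unknown strictly increasing function $q$ on $(0,1)$.
\end{ass}

\begin{ass}{CS}\label{ass:CS}
$(U_{i1},U_{i2})\overset{d}{=}(U_{i0},U_{i1})$.
\end{ass}

\begin{ass}{COM}\label{ass:COM}
If $w$ is bounded and measurable and $E[w(U_{i1})\mid U_{i0}]=0$ a.s., then $w=0$ a.e.
\end{ass}

Assumption \ref{ass:RI} is rank invariance. Assumption \ref{ass:CS} says that, without treatment, rank mobility in the population would have continued as before. It leaves $F_2$ free. Assumption \ref{ass:COM} is bounded completeness of an observed distribution.

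Following GSW, we write a selection mechanism as $G_i=g(\omega_i,\nu_i)$. We let $\omega_i$ contain all potential outcomes and any other unobservables, let $\nu_i$ be uniform and independent of $\omega_i$, and allow any measurable $g$ with $p\in(0,1)$. The conditional distribution of $G_i$ given the potential outcomes is thus arbitrary.

A \emph{structure} is a joint distribution of the potential outcomes and $G_i$. A feature is \emph{identified} if it is the same in all structures that satisfy the maintained assumptions and generate the observed distribution. In particular, the competing structures may have any selection mechanism.

\begin{example}[Nonlinear two-way model]\label{ex:twoway}
Let $Y_{it}(0)=m_t(\alpha_i+\varepsilon_{it})$ with $m_t$ unknown and strictly increasing. Suppose that $\alpha_i$ has support $\mathbb R$, and that the $\varepsilon_{it}$ are i.i.d., independent of $\alpha_i$, with a density $f$ whose Fourier transform has no zeros. Assumption \ref{ass:CS} clearly holds. For Assumption \ref{ass:COM}, let $Z_{it}=\alpha_i+\varepsilon_{it}$ and suppose that $w$ is bounded with $E[w(Z_{i1})\mid Z_{i0}]=0$. Then
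\[
0=E[w(Z_{i0})w(Z_{i1})]=E\Big[\Big(\int w(\alpha_i+e)f(e)\,de\Big)^2\Big].
\]
The inner integral is continuous in $\alpha_i$, so it vanishes on $\mathbb R$. By Wiener's theorem, the translates of an integrable function with nonvanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. Hence $w=0$ a.e. \qed
\end{example}

\begin{example}[Gaussian copula]\label{ex:gauss}
Let $Y_{it}(0)=m_t(Z_{it})$, where $Z_{it}$ is a stationary Gaussian process with standard normal marginals and first autocorrelation $\rho\in(0,1)$. An example is a normal fixed effect plus a normal AR(1) shock. If $w=\sum_kc_k\mathrm{He}_k$ in the orthonormal Hermite basis, Mehler's formula gives
\begin{equation}\label{eq:mehler}
E[w(Z_{i1})\mid Z_{i0}]=\sum_k\rho^kc_k\mathrm{He}_k(Z_{i0}).
\end{equation}
So Assumptions \ref{ass:CS} and \ref{ass:COM} hold. \qed
\end{example}

\begin{example}[Selection with foresight]\label{ex:selection}
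Suppose that some units enter treatment when $Y_{i1}(0)+\beta Y_{i2}(0)$ falls below a personal threshold, while others enter when $Y_{i2}(1)-Y_{i2}(0)$ exceeds a personal cost. Each unit may act on the realized values or on a private forecast. GSW use rules of this kind as examples, and parallel trends typically fails under them. They have no bearing on Assumptions \ref{ass:RI}, \ref{ass:CS}, and \ref{ass:COM}. \qed
\end{example}

\section{Identification for all selection mechanisms}\label{sec:id}

Section \ref{sec:general} states and proves the main result. Section \ref{sec:limits} examines its assumptions. Sections \ref{sec:constant} and \ref{sec:ext} treat other designs.

\subsection{A general identification result}\label{sec:general}

The interleaving of the two groups is described by the \emph{selection curve}
\[
s(u)=P(U_{i2}\le u,\ G_i=1),\qquad\text{and by}\qquad r(u)=u-s(u)=P(U_{i2}\le u,\ G_i=0).
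\]
The curve $s$ belongs to the set $\cS$ of functions $\sigma$ on $[0,1]$ such that $\sigma(0)=0$ and both $\sigma(u)$ and $u-\sigma(u)$ are nondecreasing.

Let $H_d(y)=P(Y_{i2}\le y,G_i=d)$. The variable $V_i=H_{G_i}(Y_{i2})$ is the observed position of unit $i$ within its own group. Define the identified functions
\[
A(x,a)=P(U_{i1}\le x,V_i\le a,G_i=1),\qquad B(x,b)=P(U_{i1}\le x,V_i\le b,G_i=0).
\]
If $Y_{i2}$ is continuously distributed, then $A(1,a)=\min\{a,p\}$ and $B(1,b)=\min\{b,1-p\}$ for $a,b\ge0$. It follows that $A$ and $B$ are nondecreasing and $1$-Lipschitz in each argument. Consider the following equation in $\sigma\in\cS$:
\begin{equation}\label{eq:main}
A(x,\sigma(u))+B(x,u-\sigma(u))=C(x,u)\qquad\text{for all }x,u\in[0,1].
\end{equation}

\begin{theorem}[Identification under unrestricted selection]\label{thm:main}
Suppose that Assumptions \ref{ass:RI}, \ref{ass:CS}, and \ref{ass:COM} hold. Then the following statements hold for every selection mechanism.
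\begin{enumerate}[(i)]
\item The selection curve $s$ is the unique solution of \eqref{eq:main} in $\cS$, and $U_{i2}$ is a.s.\ an identified function of $(Y_{i2},G_i)$.
\item The $\att$ is identified if and only if $r$ is strictly increasing, that is, if and only if no nondegenerate interval of ranks is treated with probability one. In that case
\begin{equation}\label{eq:formula}
F_2(y)=r^{-1}(H_0(y)),\qquad \att=\frac1p\Big(E[Y_{i2}]-\int y\,dF_2(y)\Big),
\end{equation}
and $Y_{i2}(0)$ is a.s.\ an identified function of $(Y_{i2},G_i)$.
\end{enumerate}
\end{theorem}

The main step is uniqueness in \eqref{eq:main}, which we prove in a quantitative form. Let
\[
R(\sigma)=\sup_{x,u\in[0,1]}\big|A(x,\sigma(u))+B(x,u-\sigma(u))-C(x,u)\big|
\]
be the residual of $\sigma$. Write $C(x,du)$ for the measure with distribution function $C(x,\cdot)$. We measure completeness by $\kappa(0)=0$ and, for $\delta\in(0,1]$,
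\[
\kappa(\delta)=\inf\Big\{\sup_x\Big|\int w(u)\,C(x,du)\Big|:\ |w|\le1,\ w=1\text{ on an interval of length }\delta\Big\}.
\]
The function $\kappa$ depends only on $C$. It is nondecreasing, and taking $w$ to be an indicator shows that $\kappa(\delta)\le\delta$.

\begin{lemma}\label{lem:kappa}
Under Assumption \ref{ass:COM}, $\kappa(\delta)>0$ for all $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Suppose that $\kappa(\delta)=0$, and take a minimizing sequence $w_m$ with intervals $J_m$. Along a subsequence, $J_m$ converges to an interval $J$ of length $\delta$, and $w_m$ converges weak-$*$ in $L^\infty[0,1]$ to some $w$. Then $w=1$ a.e.\ on $J$. Each $C(x,du)$ has a density bounded by one, so
\[
E[w(U_{i1})1\{U_{i0}\le x\}]=\lim_m\int w_m(u)\,C(x,du)=0\qquad\text{for all }x.
\]
Thus $E[w(U_{i1})\mid U_{i0}]=0$, which contradicts Assumption \ref{ass:COM}.
\end{proof}

\begin{theorem}[Approximate solutions are close]\label{thm:stability}
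Suppose that $Y_{i1}$ and $Y_{i2}$ are continuously distributed, and let $C$ be any copula. For all $\sigma,\sigma'\in\cS$,
\[
\kappa(\|\sigma-\sigma'\|)\le 15\sqrt{\max\{R(\sigma),R(\sigma')\}}.
\]
\end{theorem}

\begin{proof}
Take any $\eta>\max\{R(\sigma),R(\sigma')\}$, and let $\epsilon=\sqrt\eta$ and $\delta=\|\sigma-\sigma'\|$. It suffices to show that $\kappa(\delta)\le15\epsilon$. Since $\kappa(\delta)\le\delta\le1$, we may assume that $\epsilon<\min\{\delta,1/2\}$. In particular, $2\eta<\epsilon$.

\smallskip\noindent\textbf{Step 1: An interval on which the curves are separated.}
Exchanging the two curves if necessary, suppose that $\Delta=\sigma-\sigma'$ equals $\delta$ at some $u_0$. Both curves have slopes in $[0,1]$, so $\Delta$ is $1$-Lipschitz. At $x=u=1$, the left side of \eqref{eq:main} equals $1-|\sigma(1)-p|$. Hence $|\sigma(1)-p|\le\eta$, and likewise for $\sigma'$. This gives $\Delta(1)\le2\eta<\epsilon$, and we also have $\Delta(0)=0$.

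Let $u_-<u_0<u_+$ be the nearest points on either side of $u_0$ at which $\Delta=\epsilon$. Then $\Delta\ge\epsilon$ on $[u_-,u_+]$, and $u_+-u_0\ge\delta-\epsilon$.

\smallskip\noindent\textbf{Step 2: Two staircases.}
Choose a starting value $z(u_0)\in\{\sigma'(u_0),\sigma(u_0)\}$ and extend $z$ continuously to $[u_-,u_+]$ as follows.
\begin{itemize}
\item Moving right from a point on $\sigma'$, use slope one until $z$ first meets $\sigma$. From a point on $\sigma$, use slope zero until $z$ first meets $\sigma'$. Stop at $u_+$.
\item Moving left from a point on $\sigma'$, use slope zero until $z$ first meets $\sigma$. From a point on $\sigma$, use slope one until $z$ first meets $\sigma'$. Stop at $u_-$.
\end{itemize}
Because the curves have slopes in $[0,1]$, a piece never crosses the curve that it starts from. So $\sigma'\le z\le\sigma$.

Read from left to right, each piece $[a,b]$ that is not cut off at $u_\pm$ either rises from $\sigma'$ to $\sigma$ or runs flat from $\sigma$ to $\sigma'$. In the first case, $b-a=\sigma(b)-\sigma'(a)\ge\Delta(a)$. In the second, $b-a\ge\sigma'(b)-\sigma'(a)=\Delta(a)$. Such pieces therefore have length at least $\epsilon$. The construction terminates, and $z$ has at most $1/\epsilon+1$ corners, each lying on $\sigma$ or on $\sigma'$.

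\smallskip\noindent\textbf{Step 3: Telescoping.}
Fix $x$, let $M(u)=A(x,z(u))+B(x,u-z(u))$, and let $S$ be the union of the rising pieces, including any that are cut off. The second term of $M$ is constant on rising pieces, and the first term is constant on flat pieces. Therefore,
\[
\sum_{[a,b]\text{ rising}}\big(M(b)-M(a)\big)=A(x,z(u_+))-A(x,z(u_-)).
\]
At each corner, $|M-C(x,\cdot)|\le\eta$, and each corner is an endpoint of one rising piece. At $u_\pm$ we have $0\le z-\sigma'\le\epsilon$. Replacing $z$ by $\sigma'$ there moves the two terms of $M$ in opposite directions, each by at most $\epsilon$. So $|M-C(x,\cdot)|\le\eta+\epsilon$ at $u_\pm$. Combining these facts,
\begin{align}
\Big|\int_SC(x,du)-\big[A(x,\sigma'(u_+))-A(x,\sigma'(u_-))\big]\Big|
&\le\Big(\frac1\epsilon+1\Big)\eta+2(\eta+\epsilon)+2\epsilon\notag\\
&=5\epsilon+3\eta\le\tfrac{13}{2}\epsilon.\label{eq:telescope}
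\end{align}

\smallskip\noindent\textbf{Step 4: Selection cancels.}
Let $S_1$ and $S_2$ be the sets obtained from the starting values $\sigma'(u_0)$ and $\sigma(u_0)$, and let $w=1_{S_1}-1_{S_2}$. The term in square brackets in \eqref{eq:telescope} is the same for both sets. Hence
\[
\sup_x\Big|\int w(u)\,C(x,du)\Big|\le13\epsilon .
\]
Immediately to the right of $u_0$, the first staircase rises and the second is flat. By Step 2, both of these pieces have length at least $\min\{\delta,u_+-u_0\}\ge\delta-\epsilon$. So $w=1$ on an interval of length $\delta-\epsilon$. Enlarge this interval within $[0,1]$ to length $\delta$, and reset $w$ to one on it. Each integral changes by at most $2\epsilon$, which proves that $\kappa(\delta)\le15\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(i)} Both potential outcomes in period $2$ are strictly increasing functions of $U_{i2}$. Hence $Y_{i2}$ is continuously distributed, $V_i=s(U_{i2})$ if $G_i=1$, and $V_i=r(U_{i2})$ if $G_i=0$. With probability one, the rank of a treated unit lies in none of the countably many intervals on which $s$ is constant. The same holds for control units and $r$. Thus, almost surely and for all $u$,
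\begin{equation}\label{eq:indicator}
1\{U_{i2}\le u\}=G_i1\{V_i\le s(u)\}+(1-G_i)1\{V_i\le r(u)\}.
\end{equation}
Multiply by $1\{U_{i1}\le x\}$ and take expectations. By Assumption \ref{ass:CS}, $s$ solves \eqref{eq:main}. By Theorem \ref{thm:stability} and Lemma \ref{lem:kappa}, it is the only solution. Since $A$, $B$, and $C$ are identified, so is $s$, and \eqref{eq:indicator} then determines $U_{i2}$.

\smallskip\noindent\textbf{(ii) ``$\Longleftarrow$'':} We have $H_0(y)=P(U_{i2}\le F_2(y),G_i=0)=r(F_2(y))$. If $r$ is strictly increasing, this identifies $F_2$ and hence $Y_{i2}(0)=F_2^{-1}(U_{i2})$. The formula for the ATT follows from $E[Y_{i2}]-E[Y_{i2}(0)]=p\att$.

\smallskip\noindent\textbf{``$\Longrightarrow$'':} Suppose that $r$ is constant on $[u_1,u_2]$, where $0<u_1<u_2<1$. Take an increasing homeomorphism $b$ of $[0,1]$ with $b(u)>u$ on $(u_1,u_2)$ and $b(u)=u$ elsewhere. Replace $Y_{i2}(0)$ by $F_2^{-1}(b(U_{i2}))$. The ranks are unchanged, so all assumptions still hold. No control unit is affected, so the data are unchanged. But the ATT strictly decreases.
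\end{proof}

\begin{remark}[The bias of DiD]\label{rem:bias}
When $r$ is strictly increasing, Theorem \ref{thm:main} identifies the joint distribution of $(Y_{i0},Y_{i1},Y_{i2}(0),G_i)$, and hence the bias of DiD. Under a linear autoregressive restriction, GSW split this bias into a part due to selection on the post-treatment innovation and a part due to mean reversion, and propose benchmarks for each. Both parts are functionals of the distribution just identified.
\end{remark}

\begin{remark}[Violations of the assumptions]\label{rem:robust}
Drop Assumptions \ref{ass:RI} and \ref{ass:CS}, but keep all potential outcomes continuous. Let $C_{12}$ be the copula of $(U_{i1},U_{i2})$, and let $C^{d}$ be the copula of $(Y_{i1},Y_{i2}(d))$ among the treated. For $a\le p$, we have $A(x,a)=pC^1(P(U_{i1}\le x\mid G_i=1),a/p)$. If $C^1$ is replaced by $C^0$ in this expression, the argument for \eqref{eq:indicator} shows that the left side of \eqref{eq:main} equals $C_{12}$ at $\sigma=s$. Hence
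\[
R(s)\le\|C_{12}-C\|+p\|C^1-C^0\|.
\]
By Theorem \ref{thm:stability}, under Assumption \ref{ass:COM} small violations lead to small errors in $s$, uniformly over selection. Moreover, the identification of $s$ and formula \eqref{eq:formula} remain valid if Assumption \ref{ass:RI} is weakened to $C^1=C^0$. This form of rank similarity allows treatment to reorder units. Unlike Assumption \ref{ass:RI}, however, it involves $G_i$.
\end{remark}

\subsection{What if we drop an assumption?}\label{sec:limits}

The next proposition shows that neither completeness nor rank invariance can simply be omitted. It also shows that the result is specific to binary treatments.

\begin{proposition}[Limits of identification]\label{prop:limits}
\hfill
\begin{enumerate}[(i)]
\item For each $\rho\in(0,1)$, there is a stationary AR(1) process with coefficient $\rho$ and a selection mechanism with $r$ strictly increasing such that the $\att$ is not identified under Assumptions \ref{ass:RI} and \ref{ass:CS}.
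\item Let $C$ be any copula that has a positive density and satisfies Assumption \ref{ass:COM}. There is a structure with this copula and with $r$ strictly increasing at which the $\att$ is not identified under Assumptions \ref{ass:CS} and \ref{ass:COM}.
\item Let $C$ be as in (ii), and suppose that there are three arms, $G_i\in\{0,1,2\}$. There are two observationally equivalent structures that satisfy Assumption \ref{ass:CS} and rank invariance for all arms, with every arm present in every interval of ranks, such that $Y_{i2}(1)-Y_{i2}(0)$ is a.s.\ positive in one and a.s.\ negative in the other.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:limits}.
\end{proof}

We do not claim that identification fails for every incomplete copula. In the simpler model of the next subsection, we obtain an exact characterization.

\subsection{A necessary and sufficient condition with one pre-treatment period}\label{sec:constant}

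Suppose that only periods $1$ and $2$ are observed. The outcome need not be continuous.

\begin{ass}{CE}\label{ass:CE}
For unknown constants $\tau$ and $\lambda$, $Y_{i2}(1)=Y_{i2}(0)+\tau$ and $Y_{i2}(0)-\lambda\overset{d}{=}Y_{i1}(0)$.
\end{ass}

The second part holds in the two-way model $Y_{it}(0)=\alpha_i+\lambda_t+\varepsilon_{it}$ if $(\alpha_i,\varepsilon_{i1})\overset{d}{=}(\alpha_i,\varepsilon_{i2})$. In this model, GSW show that parallel trends for all mechanisms requires $\varepsilon_{i1}=\varepsilon_{i2}$. Identification of $\tau$ for all mechanisms requires much less. For $0<b<d$, let
\[
s_{b,d}(y)=\sum_{k=0}^\infty\big[F_1(y-kd)-F_1(y-kd-b)\big].
\]

\begin{theorem}[Constant effects]\label{thm:constant}
Suppose that Assumption \ref{ass:CE} holds. Then $\tau$ is identified for every selection mechanism if and only if there is no pair $0<b<d$ such that $s_{b,d}$ and $F_1-s_{b,d}$ are both nondecreasing. In particular, $\tau$ is identified for every selection mechanism if the characteristic function of $Y_{i1}$ has no real zeros.
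\end{theorem}

\begin{proof}
\textbf{``$\Longleftarrow$'':} Suppose that $(\tau,\lambda)$ and $(\tau',\lambda')$ are both compatible with the data, with $d=\tau-\tau'>0$. Let $b=\lambda'-\lambda$ and $Z_i=Y_{i2}-\tau G_i-\lambda$. Then
\begin{equation}\label{eq:swap}
Z_i\quad\text{and}\quad Z_i+dG_i-b\quad\text{both have distribution }F_1.
\end{equation}
This forces $0<b<d$. Otherwise one variable would be a.s.\ at least as large as the other, and strictly larger with positive probability. With $\bar s(y)=P(Z_i\le y,G_i=1)$, the distribution function of the second variable at $y-b$ is $\bar s(y-d)+F_1(y)-\bar s(y)$. Given $Z_i\sim F_1$, condition \eqref{eq:swap} is therefore equivalent to
\begin{equation}\label{eq:recursion}
\bar s(y)-\bar s(y-d)=F_1(y)-F_1(y-b)\qquad\text{for all }y.
\end{equation}
Iterating gives $\bar s=s_{b,d}$. So $s_{b,d}$ and $F_1-s_{b,d}$ are nondecreasing.

\smallskip\noindent\textbf{``$\Longrightarrow$'':} Suppose that such a pair exists. Since $0\le s_{b,d}\le F_1$, the function $s_{b,d}$ is then the distribution function of a measure with a density $\psi\in[0,1]$ with respect to $F_1$. Let $Z_i=Y_{i2}(0)-\lambda$ and $G_i=1\{\nu_i\le\psi(Z_i)\}$. Then \eqref{eq:recursion} and \eqref{eq:swap} hold. No distribution is invariant under a nonzero shift, so $p\in(0,1)$. The structure with untreated outcome $Y_{i2}(0)+dG_i$ and parameters $(\tau-d,\lambda+b)$ satisfies Assumption \ref{ass:CE} and generates the same data.

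\smallskip
For the last claim, evaluate the characteristic functions in \eqref{eq:swap} at $\xi=2\pi/d$. Since $e^{\mathrm i\xi dG_i}=1$, selection drops out, and $E[e^{\mathrm i\xi Z_i}]=e^{-2\pi\mathrm ib/d}E[e^{\mathrm i\xi Z_i}]$. As $0<b/d<1$, the characteristic function vanishes at $\xi$.
\end{proof}

The sufficient condition holds for every infinitely divisible distribution, including the normal, Laplace, Student, and gamma distributions. The proof uses only the marginal distribution of $Y_{i1}$, so it applies to repeated cross-sections.

\subsection{Extensions}\label{sec:ext}

\subsubsection{Unknown persistence}

Within the Gaussian family, neither copula stability nor a second pre-treatment period is needed.

\begin{corollary}[Two periods and a Gaussian copula]\label{cor:gauss}
Suppose that only periods $1$ and $2$ are observed. Maintain that Assumption \ref{ass:RI} holds, that $s$ and $r$ are strictly increasing, and that $(U_{i1},U_{i2})$ has a Gaussian copula with unknown correlation $\rho\in(0,1)$. Then $\rho$, $F_2$, and the $\att$ are identified.
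\end{corollary}

\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\subsubsection{Multiple periods and covariates}

Suppose that units move in and out of treatment in periods $t\ge2$, with a treated share in $(0,1)$ in each period, and that outcomes depend on current treatment only. Suppose also that Assumption \ref{ass:RI} holds in each period, that all consecutive pairs of ranks have copula $C$, and that Assumption \ref{ass:COM} holds. Once $U_{i(t-1)}$ is an identified function of the data, the proof of Theorem \ref{thm:main} applies in period $t$ with $U_{i(t-1)}$ in place of $U_{i1}$. By induction, its conclusions hold in every period, under arbitrary feedback and foresight. Effects that vary with the adoption date create more than two arms and are not covered.

If the assumptions hold conditional on pre-treatment covariates, the identification results apply conditionally. Ranks then need to be preserved only among units with the same covariates.

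\section{Estimation uniformly over selection mechanisms}\label{sec:est}

\subsection{An estimator and a confidence set}

Consider a sample of $n$ units from the three-period design. Let $\hat F_0,\hat F_1,\hat H_0,\hat H_1$ be the empirical versions of $F_0,F_1,H_0,H_1$. Compute $\hat A$, $\hat B$, and $\hat C$ as sample frequencies, using $\hat F_t(Y_{it})$ for $U_{it}$, $t=0,1$, and $\hat H_{G_i}(Y_{i2})$ for $V_i$. Let $\hat R$ be the resulting residual.

Let $\hat s$ minimize $\hat R$ over the curves in $\cS$ that have slope zero or one on each interval $[k/n,(k+1)/n]$. These curves are paths in a grid, and $\hat R$ is the largest cost of a step along the path. So $\hat s$ can be found by dynamic programming, with no tuning parameter. Let
\[
\hat F_2(y)=\inf\{u\in[0,1]:u-\hat s(u)\ge\hat H_0(y)\},\qquad\inf\emptyset=1.
\]

Let $e_n$ be the supremum distance between the empirical and population distribution functions of $(Y_{i0},Y_{i1},Y_{i2},G_i,1-G_i)$. By Kiefer (1961), there is a universal constant $K_0\ge1$ such that $P(e_n>v)\le K_0e^{-nv^2}$ for all $n$, all $v>0$, and all distributions on $\mathbb R^5$.

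\begin{theorem}[Uniform estimation and inference]\label{thm:est}
Suppose that Assumptions \ref{ass:RI}, \ref{ass:CS}, and \ref{ass:COM} hold.
\begin{enumerate}[(i)]
\item We have $\kappa(\|\hat s-s\|)\le15(18e_n+2/n)^{1/2}$. Hence, for fixed $C$, $\|\hat s-s\|\to0$ in probability uniformly over $F_0,F_1,F_2,q$, and all selection mechanisms.
\item For $\alpha\in(0,1)$, let $v_n=\{\log(K_0/\alpha)/n\}^{1/2}$. With probability at least $1-\alpha$, the set $\{\sigma\in\cS:\hat R(\sigma)\le9v_n\}$ contains $s$, and all its elements satisfy $\kappa(\|\sigma-s\|)\le15(18v_n)^{1/2}$.
\item Under strong overlap, meaning that $P(G_i=0\mid U_{i2})\ge\gamma$ a.s.\ for some $\gamma>0$, we have $\|\hat F_2-F_2\|\le(\|\hat s-s\|+e_n)/\gamma$.
\item Fix a structure with strong overlap and a point $y$ with $u=F_2(y)\in(0,1)$. Suppose that, for some $x$, the functions $A(x,\cdot)$ and $B(x,\cdot)$ are differentiable at $s(u)$ and $r(u)$, respectively, with different derivatives. Then $\hat F_2(y)-F_2(y)=O_p(n^{-1/2})$.
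\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

In smooth models, the derivatives in part (iv) are $P(U_{i1}\le x\mid U_{i2}=u,G_i=d)$ for $d=1,0$. The condition then says that treated and control units with the same current rank have different pasts. This is the typical case under selection on fixed effects or lagged outcomes. It fails under random assignment.

\subsection{The cost of leaving selection unrestricted}

The uniform rate depends on the copula. Suppose, for example, that units keep their rank with probability $\theta>0$ and otherwise draw a new one. Then $\int w(u)\,C(x,du)=\theta\int_0^xw+(1-\theta)x\int_0^1w$. Evaluating this at $x=1$ and at the ends of the interval where $w=1$ gives $\kappa(\delta)\ge\theta\delta/3$. So $\|\hat s-s\|=O_p(n^{-1/4})$ uniformly over selection. For the much smoother Gaussian copula, the rate is logarithmic, and no estimator improves on it.

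\begin{theorem}[Minimax rate for the Gaussian copula]\label{thm:minimax}
Fix $\rho\in(0,1)$. Let $\mathcal P_\rho$ be the set of structures that satisfy Assumptions \ref{ass:RI} and \ref{ass:CS}, have a Gaussian copula $C$ with correlation $\rho$, and have $P(G_i=0\mid U_{i2})\ge1/4$ a.s. There are constants $c_1,c_2>0$, depending only on $\rho$, such that
\begin{gather*}
\lim_{n\to\infty}\ \sup_{\mathcal P_\rho}P\Big(\|\hat F_2-F_2\|>\frac{c_2}{\sqrt{\log n}}\Big)=0,\\
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\mathcal P_\rho}P\Big(\|\tilde F-F_2\|\ge\frac{c_1}{\sqrt{\log n}}\Big)\ge\frac12,
\end{gather*}
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

The lower bound comes from units that select weakly on the post-treatment innovation and on nothing else. The direction of such selection is identified, but it is very hard to learn from a sample.

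\section{Implications for empirical practice}

\noindent\textbf{Knowledge about effects can replace knowledge about selection.} GSW describe a trade-off between restrictions on selection and restrictions on the outcome process. Restrictions on effect heterogeneity are a third margin. With rank invariance and a stable, complete copula, a researcher does not have to specify what the units knew or how they chose. Rank invariance is a strong assumption that DiD does not need, so the approach suits applications in which foresight is a greater concern than reordering by treatment.

\smallskip
\noindent\textbf{Pre-treatment data are informative beyond pre-trends.} Our approach uses them to measure rank mobility in the pooled population. The two groups may have diverging pre-trends. With a third pre-treatment period, the stability of mobility before treatment can be checked directly. The population must be defined without reference to outcomes in a particular period, since such sampling would generally violate Assumption \ref{ass:CS}.

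\smallskip
\noindent\textbf{Precision should be assessed separately from identification.} Convergence can be parametric or logarithmic, depending on the copula and on selection. The confidence set in Theorem \ref{thm:est} is valid in either case, and an empty set rejects the assumptions. Its constants are conservative. Sharper inference and an empirical evaluation are left for future work.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ashenfelter, O. and Card, D. (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics}, 67.
\item Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74.
\item Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.
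\item Callaway, B. (2021). Bounds on distributional treatment effect parameters using panel data with an application on job displacement. \emph{Journal of Econometrics}, 222.
\item Callaway, B. and Li, T. (2019). Quantile treatment effects in difference in differences models with panel data. \emph{Quantitative Economics}, 10.
\item Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica}, 73.
\item D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83.
\item Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific Journal of Mathematics}, 1.
\item Ghanem, D., K\'edagni, D., and Mourifi\'e, I. (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. Working paper.
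\item Ghanem, D., Sant'Anna, P. H. C., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001, revised version.
\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item Jakobsen, K. M. and S{\o}gaard, J. E. (2022). Identifying behavioral responses to tax reforms: New insights and a new approach. \emph{Journal of Public Economics}, 212.
\item Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific Journal of Mathematics}, 11.
\item Manski, C. F. (1989). Anatomy of the selection problem. \emph{Journal of Human Resources}, 24.
\item Marshall, D. E. and O'Farrell, A. G. (1979). Uniform approximation by real functions. \emph{Fundamenta Mathematicae}, 104.
\item Marx, P., Tamer, E., and Tang, X. (2024). Parallel trends and dynamic choices. \emph{Journal of Political Economy Microeconomics}, 2.
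\item Okubo, S. (2026). Identifying panel conditioning with refreshment samples: Sharp bounds and design assumptions. arXiv:2610.01654.
\item Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83.
\item Vuong, Q. and Xu, H. (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. \emph{Quantitative Economics}, 8.
\end{list}}

\appendix

\section{Proofs of the remaining results}

We omit the index $i$.

\subsection{Proof of Proposition \ref{prop:limits}}\label{app:limits}

\textbf{(i)} Let $Z_t=\rho Z_{t-1}+W_t+T_t$ be stationary, where the $W_t$ are standard normal, the $T_t$ are uniform on $[0,1]$, and all are independent. Let $Y_t(0)=Z_t$, $Y_2(1)=Z_2$, and $G=1\{T_2\le1/2\}$. The ATT is zero, and $r$ is strictly increasing because $W_2$ has full support.

The variable $T_2+G-1/2$ is a function of $T_2$ and is again uniform on $[0,1]$. Hence $(Z_1,Z_2+G-1/2)\overset{d}{=}(Z_1,Z_2)$. The structure with $Y_2'(0)=Z_2+G$ and $Y_2'(1)=Y_2'(0)-1$ therefore satisfies Assumptions \ref{ass:RI} and \ref{ass:CS}. It generates the same data, and its ATT is $-1$.

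\smallskip
For (ii) and (iii), let $c$ be the density of $C$, and regard $C$ as a measure. Let $\mu$ have density $\frac14\min\{c(x,u),2u\,c(x,u^2)\}$, and let $\mu'$ be its image under $(x,u)\mapsto(x,u^2)$. Both measures have positive densities, both are bounded by $C/4$, and they have the same first marginal. In all structures below, $(Y_0,Y_1)=(U_0,U_1)\sim C$, $(U_1,U_2)\sim C$, and $U_0$ is independent of $(U_2,G)$ given $U_1$. We say that an arm has measure $\mu$ if $\mu$ is the subdistribution of $(U_1,U_2)$ on that arm.

\smallskip\noindent\textbf{(ii)} In the first structure, the controls have measure $\mu$ and $Y_2(0)=U_2^2$. In the second, they have measure $\mu'$ and $Y_2(0)=U_2$. In both, $Y_2(1)$ is uniform and independent of everything else. The subdistribution of $(Y_1,Y_2)$ among controls is $\mu'$ in both cases, and the data on the treated also agree. But $E[Y_2(0)]$ equals $1/3$ in the first structure and $1/2$ in the second, so the ATTs differ.

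\smallskip\noindent\textbf{(iii)} In both structures, arm $2$ has measure $C-\mu-\mu'$ and $Y_2(2)=U_2$. In the first, arms $0$ and $1$ have measures $\mu$ and $\mu'$, and $(Y_2(0),Y_2(1))=(U_2^2,U_2)$. In the second, they have measures $\mu'$ and $\mu$, and $(Y_2(0),Y_2(1))=(U_2,U_2^2)$. In both structures, $(Y_1,Y_2)$ has subdistribution $\mu'$ in each of arms $0$ and $1$. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

Take two observationally equivalent structures with parameters $(\rho,s,r)$ and $(\tilde\rho,\tilde s,\tilde r)$. Their period-$2$ ranks $U$ and $\tilde U$ are both functions of $(V,G)$. We have $\tilde U=a(U)$ if $G=1$ and $\tilde U=b(U)$ if $G=0$, where $a=\tilde s^{-1}\circ s$ and $b=\tilde r^{-1}\circ r$ are increasing homeomorphisms of $[0,1]$.

Let $\psi=a\circ b^{-1}$. There is a Borel set $\tilde S$ with $\psi(\tilde S)=\tilde S$ and $0<|\tilde S|<1$. If $\psi$ fixes some $v\in(0,1)$, take $\tilde S=[0,v]$. Otherwise, the images under the iterates of $\psi$ of the open interval between $1/2$ and $\psi(1/2)$ are disjoint. Let $J$ be the left half of that interval, and take $\tilde S=\bigcup_{k\in\mathbb Z}\psi^k(J)$.

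By invariance, $a^{-1}(\tilde S)=b^{-1}(\tilde S)$. Call this set $S$. The events $\{U\in S\}$ and $\{\tilde U\in\tilde S\}$ coincide. Let $c_k$ and $\tilde c_k$ be the Hermite coefficients of $1_S\circ\Phi$ and $1_{\tilde S}\circ\Phi$. Equality of variances gives $\sum_{k\ge1}c_k^2=\sum_{k\ge1}\tilde c_k^2>0$. Conditioning on $U_1$ and using \eqref{eq:mehler} gives $\rho^kc_k=\tilde\rho^k\tilde c_k$ for all $k$. If $\tilde\rho<\rho$, this implies $\sum_{k\ge1}c_k^2<\sum_{k\ge1}\tilde c_k^2$, a contradiction. By symmetry, $\rho=\tilde\rho$.

So $s$ and $\tilde s$ solve \eqref{eq:main} with the same complete copula. Theorem \ref{thm:stability} and Lemma \ref{lem:kappa} give $s=\tilde s$, and \eqref{eq:formula} applies. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

The estimated ranks and positions are within $e_n$ of $U_0$, $U_1$, and $V$. Each event $\{U_1\le x,V\le a,G=1\}$ is a lower orthant in $(Y_1,Y_2,1-G)$, possibly with infinite corners. Hence
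\[
\hat A(x,a)\le A(x+e_n,a+e_n)+e_n\le A(x,a)+3e_n.
\]
The same argument gives the reverse bound and the bounds for $\hat B$ and $\hat C$. Therefore,
\begin{equation}\label{eq:unif}
\sup_{\sigma\in\cS}|\hat R(\sigma)-R(\sigma)|\le9e_n.
\end{equation}

\noindent\textbf{(i)} The grid path with values $\lfloor ns(k/n)\rfloor/n$ at $k/n$ is within $2/n$ of $s$. Since $R(s)=0$ and $R$ is $1$-Lipschitz, this path has residual at most $2/n$. By \eqref{eq:unif}, $R(\hat s)\le18e_n+2/n$. The claims follow from Theorem \ref{thm:stability}, Lemma \ref{lem:kappa}, and Kiefer's inequality.

\smallskip\noindent\textbf{(ii)} With probability at least $1-\alpha$, $e_n\le v_n$. On this event, \eqref{eq:unif} gives $\hat R(s)\le9v_n$, and $R(\sigma)\le18v_n$ for every element of the set. Apply Theorem \ref{thm:stability}.

\smallskip\noindent\textbf{(iii)} Let $\hat r(v)=v-\hat s(v)$, $u=F_2(y)$, and $\ell=(\|\hat s-s\|+e_n)/\gamma$. The function $r$ has slope at least $\gamma$, and $r(u)=H_0(y)$. So $\hat r(v)<\hat H_0(y)$ for $v<u-\ell$, and $\hat r(v)\ge\hat H_0(y)$ for $u+\ell\le v\le1$. Hence $|\hat F_2(y)-u|\le\ell$.

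\smallskip\noindent\textbf{(iv)} Let $\hat u=\hat F_2(y)$ and $\Delta=\hat s(\hat u)-s(\hat u)$. By (i) and (iii), both $\Delta$ and $\hat u-u$ are $o_p(1)$. With probability tending to one, $\hat r(\hat u)=\hat H_0(y)$, and then
\begin{equation}\label{eq:local}
\gamma|\hat u-u|\le|r(\hat u)-r(u)|\le|\Delta|+e_n.
\end{equation}
Let $D\ne0$ be the difference of the two derivatives. Subtract the left sides of \eqref{eq:main} for $\hat s$ and $s$ at $(x,\hat u)$, and expand around $s(u)$ and $r(u)$. This gives
\[
|D\Delta|\le R(\hat s)+o_p(1)\big(|\Delta|+|\hat u-u|\big).
\]
Since $R(\hat s)$ and $e_n$ are $O_p(n^{-1/2})$, combining this with \eqref{eq:local} shows that $\Delta$ and $\hat u-u$ are $O_p(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\noindent\textbf{Upper bound.} We show that $\kappa(\delta)\ge\exp(-K_\rho/\delta^2)$ for $\delta\in(0,1]$ and a constant $K_\rho$. The claim then follows from Theorem \ref{thm:est}(i) and (iii), because $e_n\le n^{-1/4}$ with probability tending to one uniformly.

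Let $|w|\le1$ with $w=1$ on an interval of length $\delta$ and midpoint $u_0$. Let $(X,Z)$ be standard bivariate normal with correlation $\rho$, and set
\[
\eta=\sup_x\big|E[w(\Phi(Z))1\{X\le x\}]\big|\in(0,1].
\]
Let $f(z)=w(\Phi(z))\phi(z)$ and $f^*(\xi)=\int e^{\mathrm i\xi z}f(z)\,dz$. Integrate by parts over $|X|\le\eta^{-1/2}$ and use Chebyshev's inequality outside this range. This gives
\begin{equation}\label{eq:fourier}
e^{-\xi^2(1-\rho^2)/2}|f^*(\rho\xi)|=\big|E[w(\Phi(Z))e^{\mathrm i\xi X}]\big|\le(3+2|\xi|)\sqrt\eta.
\end{equation}

The function $I=\phi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$, with maximum $I(1/2)=\phi(0)<0.4$. Let $I_0=I(u_0)$ and $z_0=\Phi^{-1}(u_0)$. Concavity gives $I_0\ge\phi(0)\delta$, and $I_0/2\le I(u)\le3I_0/2$ for $|u-u_0|\le\delta/4$. Since $\Phi^{-1}$ has derivative $1/I$, it follows that $f(z)\ge I_0/2$ for $|z-z_0|\le a$, where $a=\delta/(6I_0)$.

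Take the Fej\'er density $k_L(z)=(1-\cos Lz)/(\pi Lz^2)$ with $L=20/\delta$. Its Fourier transform is $(1-|\xi|/L)_+$. Its mass $\theta$ outside $[-a,a]$ satisfies $\theta\le4/(\pi La)\le0.4I_0$. Therefore,
\[
\frac{L}{2\pi}\sup_{|\xi|\le L}|f^*(\xi)|\ge\int f(z)k_L(z-z_0)\,dz\ge\frac{I_0}{2}(1-\theta)-0.4\theta\ge\frac{I_0}2-0.6\theta\ge\frac{\phi(0)\delta}{4}.
\]
By \eqref{eq:fourier}, the supremum is at most $(3+2L/\rho)e^{L^2/(2\rho^2)}\sqrt\eta$. Hence $\eta\ge\exp(-K_\rho/\delta^2)$.

\medskip\noindent\textbf{Lower bound.} We split the normal density into two pieces that are almost translates of each other. This is an instance of the classical instability of Cram\'er's theorem on decompositions of the normal law. For $h\in(0,1/2]$ and $z\ge0$, let
\[
k(z)=\sum_{j\ge0}(-1)^j\phi(z+jh).
\]
Then $0\le k\le\phi$ and $k(z)+k(z+h)=\phi(z)$. Let $f_1(z)=k(z+h)$ for $z\ge0$ and $f_1(z)=k(-z)$ for $z<0$, and let $f_0=\phi-f_1$. Thus $f_0(z)=k(z)$ for $z\ge0$ and $f_0(z)=k(h-z)$ for $z<0$.

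The difference $f_1(z)-f_0(z+h)$ vanishes outside $[-h,0)$. On that interval, it equals $\sum_{j\in\mathbb Z}(-1)^j\phi(z+jh)$. By Poisson summation, this sum is at most $h^{-1}\sum_{m\text{ odd}}e^{-\pi^2m^2/(2h^2)}$ in absolute value. So
\begin{equation}\label{eq:translate}
\int|f_1(z-h)-f_0(z)|\,dz=O\big(e^{-\pi^2/(2h^2)}\big).
\end{equation}

Next we arrange strong overlap. For $z\ge0$, we have $2k(z)-\phi(z)=\sum_{j\ge0}(-1)^ja_j$, where $a_j=\int_{z+jh}^{z+(j+1)h}y\phi(y)\,dy$. The function $y\phi(y)$ is log-concave on $(0,\infty)$, so the sequence $a_j$ is unimodal. An alternating sum of a summable, nonnegative, unimodal sequence is bounded in absolute value by the largest term, since each level set of the sequence is an interval of integers. Hence $|2k(z)-\phi(z)|\le h\max\{z,1\}\phi(z)$, and $f_1/\phi\in[1/4,3/4]$ for $|z|\le1/(2h)$.

Let $\psi=f_1/\phi$ on this range and $\psi=1/2$ elsewhere. By \eqref{eq:translate} and the normal tail bound,
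\[
\ell:=\int\big|(\psi\phi)(z-h)-((1-\psi)\phi)(z)\big|\,dz=O\big(e^{-1/(8h^2)}\big).
\]

Let $(Y_0,Y_1)$ be standard bivariate normal with correlation $\rho$, let $Z$ be an independent standard normal variable, and let $\bar\rho=\sqrt{1-\rho^2}$. Consider two structures:
\begin{align*}
\text{I:}\quad&Y_2(0)=\rho Y_1+\bar\rho Z,&&Y_2(1)=Y_2(0)+\bar\rho h,&&G=1\{\nu\le\psi(Z)\};\\
\text{II:}\quad&Y_2(0)=\rho Y_1+\bar\rho(Z+h),&&Y_2(1)=Y_2(0)-\bar\rho h,&&G=1\{\nu>\psi(Z)\}.
\end{align*}
Both belong to $\mathcal P_\rho$. In both, the pair $((Y_2-\rho Y_1)/\bar\rho,G)$ is independent of $(Y_0,Y_1)$. Under I, its subdensities are $(\psi\phi)(\cdot-h)$ for $G=1$ and $(1-\psi)\phi$ for $G=0$. Under II, they are exchanged. The total variation distance between the two distributions of the sample is therefore at most $n\ell$, which tends to zero for $h=(16\log n)^{-1/2}$.

The two values of $F_2$ are $\Phi$ and $\Phi(\cdot-\bar\rho h)$. They are more than $2c_1/\sqrt{\log n}$ apart for a suitable $c_1>0$. No estimate is within $c_1/\sqrt{\log n}$ of both. So the two error probabilities sum to at least $1-n\ell$, which proves the claim. \qed

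\end{document}
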